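# Node-Based Multiple Graph Learning with Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Signals recorded under several conditions often live on graphs that differ only through a few perturbed nodes. The existing guarantee for learning such graphs from smooth signals is local, covers two views, needs a sample size proportional to the number of nodes, and does not tend to zero. We replace it with a global bound for $K$ views, whose bias vanishes when the regularizer is matched to the graph filter. With $n$ nodes, $r$ perturbed nodes and $d\ge 2\log n$ signals per view, the squared error per view is then of order $n\psi(Kd)+r\psi(d)$, where $\psi(m)=\sqrt{\log(1+n^2/m)/m}$. This rate is minimax optimal, and no graph needs to be sparse. For Tikhonov filters and short-time heat filters, the difference of two views is estimated at the optimal rate $r\psi(d)$, which grows at most logarithmically with $n$. For heat filters with a long diffusion time $t$ that rate is impossible, and the optimal exponent of $d$ drops to order $1/t$.

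## 1 Introduction

In applications such as gene regulation, the graph that relates the measured variables is hidden and has to be learned from signals on its nodes. When the data come from several conditions, each condition has its own graph, called a view. A natural model, due to Mohan et al. (2014), attributes the differences between views to a small set of perturbed nodes.

The paper *Node-Based Multiple Graph Learning with Theoretical Guarantees*, cited below as [NB], carries this model to Laplacian learning from smooth signals. Its estimator, PN-TVL, has three regularization weights $\gamma_1,\gamma_2,\gamma_3$. Its main result, Theorem 5.1, treats two views with $d\gtrsim n$ and a local minimizer in a ball around the truth. Up to factors depending on the ball and the signal distribution, it bounds the Frobenius error by

$$
\tilde\lambda^{-1}\Big(\frac n{\sqrt d}+n^2\gamma_3+C_{\Sigma}+(2\gamma_1+\gamma_2)C_L\Big). \tag{1.1}
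$$

Here $\tilde\lambda$ is the curvature of the regularizer, $C_\Sigma$ bounds the Frobenius norms of the covariances, and $C_L$ bounds those of the adjacency and inverse degree matrices. No tuning makes (1.1) vanish. The bound also does not involve the number of perturbed nodes, so it shows no gain from the model.

The contributions of this paper are:

- A global error bound for any number of views and any strongly convex regularizer. For PN-TVL, the same argument improves (1.1). For a regularizer matched to the filter, the bias is zero.
- An estimator of the perturbation whose error scales with the number of perturbed nodes, even when the common graph is dense and $d\ll n$.
- Lower bounds that match both rates, including the logarithms.
- A proof that long-time heat diffusion changes the exponent for estimating the perturbation, although it does not change the exponent for estimating the graphs.

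## 2 BACKGROUND

### 2.1 RELATED WORK

Smoothness based learning goes back to Dong et al. (2016) and Kalofolias (2016). Error bounds for multiview versions were given by Yuan et al. (2021) and Zhang & Wang (2023) under edge-based similarity, and by Banerjee et al. (2025) for shared hubs. The last of these is the closest to [NB]. It allows $K$ views, and its bound is again a sampling term plus a regularization bias.

For one graph with covariance $L^\dagger$, Ying et al. (2021) obtain minimax rates under sparsity. Pavez (2022) removes sparsity and proves the rate $\sqrt{\log n/d}$ in normalized Stein loss. That result is the single-view precursor of our term $n\psi$. The function $\psi$ is the classical rate for an $\ell_1$ ball (Donoho & Johnstone, 1994). Egilmez et al. (2018) handle other filters by inverting the filter, and Liu et al. (2026) use convex spectral regularizers as connectivity priors. Our choice of regularizer is a matrix form of the matching loss of Auer et al. (1995).

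Differences of networks have been estimated directly under entrywise sparsity, both for precision matrices (Zhao et al., 2014; Yuan et al., 2017) and for conservation laws (Rayas et al., 2023). Our second estimator extends the D-trace loss of Yuan et al. (2017) to general filters. Yan & Levin (2025) study node-sparse differences when noisy adjacency matrices are observed. To our knowledge, minimax rates for the perturbed node model from graph signals were not previously known.

### 2.2 NOTATIONS

We write $\|M\|_F$ and $\|M\|_2$ for the Frobenius and spectral norms, $\|M\|_1$ and $\|M\|_{\max}$ for the entrywise norms, and $\|M\|_{2,1}$ for the sum of the $\ell_2$ norms of the rows. The largest $\ell_1$ and $\ell_2$ norms of a column are $\|M\|_{1\to1}$ and $\|M\|_{1\to2}$. The off-diagonal part of $M$ is $M^\circ$, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Entrywise soft thresholding at level $\tau$ is $\mathsf s_\tau$.

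The set $\mathbb L_D$ consists of the Laplacians of weighted graphs on $n\ge2$ nodes whose weighted degrees are at most $D$. Their spectra lie in $[0,2D]$. Throughout, $K\ge2$, $1\le r\le n$ and $d\ge2\log n$. For $m\ge d$ put

$$
\psi(m)=\sqrt{\frac{\log(1+n^2/m)}{m}}\ \le\ \min\Big\{\frac nm,\sqrt{\frac{2\log n}{m}}\Big\}\le1 .
$$

Constants $c,C$ may change from line to line.

## 3 SMOOTHNESS BASED GRAPH LEARNING

For signals $X\in\mathbb R^{n\times d}$ with $\widehat\Sigma=XX^\top/d$, the average total variation is $\operatorname{tr}(X^\top LX)/d=\langle\widehat\Sigma,L\rangle$. Smoothness based methods minimize $\langle\widehat\Sigma,L\rangle+R(L)$ for a regularizer $R$. PN-TVL uses

$$
R(L)=\gamma_1\|L^\circ\|_F^2-\gamma_2\sum_i\log L_{ii}, \tag{3.1}
$$

which is $\mu$-strongly convex on $\mathbb L_D$ with $\mu=\min\{2\gamma_1,\gamma_2/D^2\}$.

### 3.1 MATCHED REGULARIZERS

White noise passed through a low-pass filter $h(L)$ has covariance $\varphi(L)$, where $\varphi=h^2$. Suppose that $\varphi'\le-\mu<0$ on $(0,2D]$, and let $\Phi'=\varphi$. The *matched regularizer* is

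$$
R(L)=-\sum_{i=2}^n\Phi(\lambda_i(L)). \tag{3.2}
$$

For convex differentiable $f$, the map $M\mapsto\operatorname{tr}f(M)$ is convex with gradient $f'(M)$ (Lewis, 1996). Apply this on $\mathbf 1^\perp$ to $f(\lambda)=-\Phi(\lambda)-\mu\lambda^2/2$. It shows that (3.2) is $\mu$-strongly convex and that its gradient on $\mathbf 1^\perp$ is $-\varphi(L)$.

Some knowledge of the filter is necessary. For $L\in\mathbb L_D$, consider

$$
L'=\log(I+L)=\int_0^1\big(I-(I+sL)^{-1}\big)\frac{ds}s .
$$

This matrix lies in $\mathbb L_D$, because $(I+sL)^{-1}$ is stochastic and $L'\preceq L$. The Tikhonov filter $(I+L)^{-1}$ equals the heat filter $e^{-L'}$, so the two graphs produce identically distributed signals. For a perfect matching with unit weights, $\|L-L'\|_F^2=(2-\log3)^2n/2$. An estimator that is not told which of these filters was used therefore has worst-case squared error at least $cn$ at every sample size.

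## 4 PROBLEM FORMULATION: PERTURBED NODE MODEL FOR MULTIPLE VIEWS

Let $\widehat\Sigma_k$ be the sample covariance of view $k$. The row-column overlap norm of Mohan et al. (2014), and its dual form, are

$$
\Omega(M)=\min_{V+V^\top=M}2\|V\|_{2,1}=\max_{Y=Y^\top,\ \|Y\|_{1\to2}\le1}\langle Y,M\rangle . \tag{4.1}
$$

As in the hub model of Tan et al. (2014), we combine it with an $\ell_1$ term:

$$
\operatorname{pen}(M)=2\tau\|M^\circ\|_1+2\omega\,\Omega(M^\circ),\qquad \tau=C_0\sigma^2\psi(d),\quad\omega=C_0\sigma^2\sqrt{\psi(d)} .
$$

Here $\sigma$ is the sub-Gaussian parameter of the signals and $C_0$ is the absolute constant of Lemma A.1. The diagonal is left out because perturbing a node also changes the degrees of its neighbors. For a closed convex set $\mathcal C\subseteq\mathbb L_D$, such as $\mathbb L_D$ itself, the joint estimator is

$$
(\widehat L_k)_{k\le K}=\arg\min_{L_k\in\mathcal C}\ \sum_{k=1}^K\big[\langle\widehat\Sigma_k,L_k\rangle+R_k(L_k)\big]+\frac1K\sum_{k,l=1}^K\operatorname{pen}(L_k-L_l). \tag{4.2}
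$$

PN-TVL has $K=2$, the regularizer (3.1), and the coupling term $\frac{\gamma_3}2\Omega(L_1-L_2)$ in place of the last sum. Although [NB] treats it as nonconvex, its constraint $L_1-L_2=V+V^\top$ is linear, and both problems are convex.

The error in [NB] also includes the matrix $V$. The constraint determines $V$ only up to an antisymmetric matrix, so we take the perturbation to be $\Delta=L_1-L_2=V+V^\top$. To estimate it, put

$$
g(x,y)=-\frac{\varphi(x)-\varphi(y)}{x-y},\qquad g(x,x)=-\varphi'(x).
$$

For symmetric $X,Y$, let $\mathcal T_{X,Y}$ be the linear map on matrices that sends $uv^\top$ to $g(x,y)uv^\top$ whenever $Xu=xu$ and $Yv=yv$. It is self-adjoint, its eigenvalues are at least $\mu$, and

$$
\mathcal T_{X,Y}(X-Y)=\varphi(Y)-\varphi(X). \tag{4.3}
$$

Algorithm 1 solves an empirical version of (4.3).

---

**Algorithm 1** Perturbation estimator

**Input:** $\widehat\Sigma_1,\widehat\Sigma_2,\varphi,\tau,\omega$ and the interval $\mathcal I=[0,2D]$. **Output:** $\widehat\Delta$.

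1. For $k=1,2$, let $\widetilde\Sigma_k$ be a symmetric matrix with spectrum in $\varphi(\mathcal I)$ that is closest to $\mathsf s_\tau(\widehat\Sigma_k)$ in $\|\cdot\|_{1\to2}$.
2. Put $\widetilde L_k=\varphi^{-1}(\widetilde\Sigma_k)$ and $\widetilde{\mathcal T}=\mathcal T_{\widetilde L_1,\widetilde L_2}$.
3. Over symmetric $M$ with $M\mathbf 1=0$, return the minimizer of
$$\tfrac12\langle M,\widetilde{\mathcal T}M\rangle+\langle\widehat\Sigma_1-\widehat\Sigma_2,M\rangle+2\operatorname{pen}(M).$$

---

Steps 1 and 3 are convex programs. Neither estimator needs to know $r$.

## 5 THEORETICAL ANALYSIS

Let $L_1^*,\dots,L_K^*$ be the true Laplacians. The analysis rests on three assumptions, and all proofs are in Appendix A.

(A1) Each $L_k^*$ lies in $\mathcal C$. For each pair of views there is a set of at most $r$ nodes that meets every edge on which the two views differ.

(A2) The $Kd$ signals are independent and satisfy $\mathbb E\exp(u^\top x)\le\exp(\sigma^2\|u\|_2^2/2)$ for all $u$. Those of view $k$ have covariance $\Sigma_k$.

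(A3) Each $R_k$ is lower semicontinuous and $\mu$-strongly convex on $\mathcal C$, and it is finite and differentiable at $L_k^*$.

As in [NB], the first theorem assumes no relation between $\Sigma_k$ and $L_k^*$. Define

$$
\mathcal E^2=\frac1K\sum_k\|\widehat L_k-L_k^*\|_F^2,\qquad
b^2=\frac1K\sum_k\big\|\Pi\big(\Sigma_k+\nabla R_k(L_k^*)\big)\Pi\big\|_F^2,\qquad
\kappa=\frac{\sigma^2}\mu\Big(D+\frac{\sigma^2}\mu\Big).
$$

**Theorem 5.1.** *Assume (A1)–(A3). There is an absolute constant $C$ such that the following hold.*

*(a) The estimator (4.2) satisfies*
$$
\mathbb E\,\mathcal E^2\le C\kappa\big[n\psi(Kd)+r\psi(d)\big]+\frac{8b^2}{\mu^2}. \tag{5.1}
$$
*If $\Sigma_k=\varphi_k(L_k^*)$ and $R_k$ is matched to $\varphi_k$, then $b=0$.*

*(b) PN-TVL, minimized over $\mathcal C$, satisfies*
$$
\mathbb E\,\mathcal E^2\le C\min\Big\{\kappa n\psi(d),\frac{\sigma^4n^2}{\mu^2d}\Big\}+\frac{8(b+\sqrt n\,\gamma_3)^2}{\mu^2}. \tag{5.2}
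$$

Part (b) can be compared with (1.1) term by term. When $D$ is the largest true degree, $\mu=\tilde\lambda$, and the triangle inequality gives $b\le C_\Sigma+(2\gamma_1+\gamma_2)C_L$. The term $n^2\gamma_3$ becomes $\sqrt n\,\gamma_3$, and the condition $d\gtrsim n$ becomes $d\ge2\log n$. A degree bound replaces the ball around the truth. The sampling error per node now vanishes as soon as $d\gg\log n$.

Part (a) removes the bias and quantifies the gain from joint learning. The common graph is learned from all $Kd$ signals, and only the $r$ perturbed nodes are charged the single-view rate.

For two views, the term $n\psi(2d)$ hides the cost of the perturbation. The next theorem isolates that cost. From now on $D=1$, which amounts to rescaling $L$ and the argument of $\varphi$.

Let $\mathbb D=\{z\in\mathbb C:|z-1|\le1\}$. Call $\varphi$ *regular* if it is holomorphic near $\mathbb D$, with $\varphi>0$ and $\varphi'<0$ on $[0,2]$. Call it *alias-free* if, in addition, $\varphi(z)\ne\varphi(x)$ for all $x\in[0,2]$ and $z\in\mathbb D\setminus\{x\}$.

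**Theorem 5.2.** *Assume (A1) and (A2) with $K=2$ and $\Sigma_k=\varphi(L_k^*)$, and let $\Delta^*=L_1^*-L_2^*$. The following hold with $C$ depending only on $\varphi$, $\sigma$ and, in (c), $\lambda_0$.*

*(a) If $\varphi$ is alias-free, then $\mathbb E\|\widehat\Delta-\Delta^*\|_F^2\le Cr\psi(d)$.*

*(b) If $\varphi(\lambda)=e^{-t\lambda}$ with $t\ge2\pi$, then $\mathbb E\|\widehat\Delta-\Delta^*\|_F^2\le Cr\psi(d)^{6/t}$.*

*(c) Suppose $\Sigma_k=(L_k^{*\dagger})^p$ with $p\in\{1,2\}$, and $\lambda_2(L_k^*)\ge\lambda_0$ for a known $\lambda_0>0$. With the shift described in Appendix A.5, $\mathbb E\|\widehat\Delta-\Delta^*\|_F^2\le Cr\psi(d)\log^6n$.*

In case (a), a fixed number of perturbed nodes is estimated with vanishing total error once $d\gg\log n$.

For the lower bounds, let $\mathcal R_L$ and $\mathcal R_\Delta$ be the minimax values of $\mathbb E\,\mathcal E^2$ and, for $K=2$, of $\mathbb E\|\widehat\Delta-\Delta^*\|_F^2$. The infimum is over all estimators. The supremum is over graphs satisfying (A1) with $\mathcal C=\mathbb L_1$, and the signals are $\mathcal N(0,\varphi(L_k^*))$.

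**Theorem 5.3.** *Let $\varphi$ be positive and Lipschitz on $[1/2,2]$, and let $n\ge2^{17}$. For some $c>0$ depending only on $\varphi$,*
$$
\mathcal R_L\ge c\big[n\psi(Kd)+r\psi(d)\big],\qquad\mathcal R_\Delta\ge c\,r\psi(d).
$$
*Both bounds remain true if all graphs are required to have $\lambda_2\ge1/2$.*

So Theorem 5.1(a) with matched regularizers and Theorem 5.2(a) are optimal in $n,d,r$ and $K$ simultaneously. The last theorem shows that the loss of exponent in Theorem 5.2(b) is real.

**Theorem 5.4.** *Let $\varphi(\lambda)=e^{-t\lambda}$ with $t\ge510$. There are $c_t,d_t>0$ such that for $d\ge d_t$, $r\ge2$ and $n\ge rd^9$,*
$$
\mathcal R_\Delta\ge c_t\,r\,d^{-4100/t}.
$$

When $n$ is also at most polynomial in $d$, the optimal exponent lies between $3/t$ and $4100/t$. For an alias-free filter it is $1/2$. The cause is the periodicity of $e^{-tz}$ in the imaginary direction, which also lets distinct nonreversible Markov generators share a transition matrix (Speakman, 1967). A symmetric Laplacian is always determined by its heat kernel. Our construction gives two heat kernels that almost agree on every node that $d$ signals can locate.

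## 6 RESULTS FOR STANDARD FILTERS

The table covers the three filters used in [NB] and the Gaussian Markov random field. The signals are Gaussian, and the last two rows assume $\lambda_2\ge\lambda_0$ for a fixed $\lambda_0\le1/2$. In every row, $\mathcal R_L\asymp n\psi(Kd)+r\psi(d)$.

| Filter | Matched $R(L)$ | $\mathcal R_\Delta$ |
|---|---|---|
| Tikhonov, $(I+\alpha L)^{-1}$ | $\operatorname{tr}(I+\alpha L)^{-1}/\alpha$ | $\asymp r\psi(d)$ |
| Heat, $e^{-tL/2}$, $t<2\pi$ | $\operatorname{tr}e^{-tL}/t$ | $\asymp r\psi(d)$ |
| Heat, $t\ge510$, $r\ge2$, $rd^9\le n\le d^{O(1)}$ | $\operatorname{tr}e^{-tL}/t$ | $r\,d^{-\Theta(1/t)}$ |
| Gaussian, $L^\dagger$ | $\operatorname{tr}L^\dagger$ | $r\psi(d)$ up to $\log^6n$ |
| Markov field, $(L^\dagger)^{1/2}$ | $-\sum_{i\ge2}\log\lambda_i(L)$ | $r\psi(d)$ up to $\log^6n$ |

The Tikhonov filter is alias-free for every $\alpha>0$, because $1+\alpha z$ has positive real part on $\mathbb D$ and squaring is injective on that half-plane. The heat filter is alias-free exactly when $t<2\pi$, because $e^{-tz}=e^{-tx}$ means $z-x\in(2\pi i/t)\mathbb Z$.

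## 7 CONCLUSIONS

We determined the minimax rate for learning node-perturbed graphs from smooth signals with a known filter, for any number of views. We also determined the rate for the perturbation under alias-free filters, and showed that aliasing can change its exponent.

The rates are sharp for a fixed filter and degree bound, and we have not optimized the dependence of the constants on either. It remains open to find the exact exponent for heat filters with $t\ge2\pi$, and to remove the logarithmic factor in Theorem 5.2(c).

## REFERENCES

- [NB] *Node-Based Multiple Graph Learning with Theoretical Guarantees.* Manuscript.
- Auer, Herbster & Warmuth (1995). Exponentially many local minima for single neurons. *NIPS*.
- Banerjee, Alwardat, Maiti & Aviyente (2025). Co-hub node based multiview graph learning with theoretical guarantees. arXiv:2512.12435.
- Bickel & Levina (2008). Covariance regularization by thresholding. *Ann. Statist.*
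- Dong, Thanou, Frossard & Vandergheynst (2016). Learning Laplacian matrix in smooth graph signal representations. *IEEE Trans. Signal Process.*
- Donoho & Johnstone (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*.
- Duchi & Wainwright (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. Preprint.
- Egilmez, Pavez & Ortega (2018). Graph learning from filtered signals. arXiv:1803.02553.
- Gremban (1996). *Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems.* PhD thesis, Carnegie Mellon University.
- Ingster & Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.
- Kalofolias (2016). How to learn a graph from smooth signals. *AISTATS*.
- Lewis (1996). Convex analysis on the Hermitian matrices. *SIAM J. Optim.*
- Liu, Oveisgharan, Zou, Cheung, Zhao & Gao (2026). Graph learning with spectral connectivity priors for scarce data. arXiv:2609.27278.
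- Mohan, London, Fazel, Witten & Lee (2014). Node-based learning of multiple Gaussian graphical models. *JMLR*.
- Pavez (2022). Laplacian constrained precision matrix estimation: existence and high dimensional consistency. *AISTATS*.
- Rayas, Anguluri, Cheng & Dasarathy (2023). Differential analysis for networks obeying conservation laws. arXiv:2302.00002.
- Speakman (1967). Two Markov chains with a common skeleton. *Z. Wahrsch. Verw. Gebiete*.
- Tan, London, Mohan, Lee, Fazel & Witten (2014). Learning graphical models with hubs. *JMLR*.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- Yan & Levin (2025). Estimating multiple weighted networks with node-sparse differences and shared low-rank structure. arXiv:2506.15915.
- Ying, Cardoso & Palomar (2021). Minimax estimation of Laplacian constrained precision matrices. *AISTATS*.
- Yuan, Soh, Yang, Guo & Quek (2021). Joint network topology inference via structured fusion regularization. arXiv:2103.03471.
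- Yuan, Xi, Chen & Deng (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika*.
- Zhang & Wang (2023). Graph learning across data silos. arXiv:2301.06662.
- Zhao, Cai & Li (2014). Direct estimation of differential networks. *Biometrika*.

# APPENDIX

## A PROOFS FOR THE THEORETICAL ANALYSIS

### A.1 SOME STANDARD FACTS

**(F1)** $\|UMV\|_{1\to2}\le\|U\|_2\|M\|_{1\to2}\|V\|_{1\to1}$.

**(F2)** For symmetric $X,Y$, we have $\|f(X)-f(Y)\|_F\le\operatorname{Lip}(f)\|X-Y\|_F$. This follows by expanding in the two eigenbases, as in (4.3).

**(F3)** If $\Sigma,\Sigma'\succeq\beta I$, then $\mathrm{KL}(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma'))\le\|\Sigma-\Sigma'\|_F^2/(2\beta^2)$. Indeed, the sum of the two directed divergences is $\frac12\operatorname{tr}[(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}]$.

**(F4)** If $\frac\mu2x^2\le\alpha+\beta x$, then $x^2\le4\alpha/\mu+4\beta^2/\mu^2$.

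**(F5)** (Fano's inequality; see Duchi & Wainwright, 2013.) Let $\theta$ be a random parameter and $X$ the data. If every fixed guess is within distance $\epsilon$ of $\theta$ with probability at most $p$, then every estimator is within distance $\epsilon$ with probability at most $(I(\theta;X)+\log2)/\log(1/p)$.

### A.2 A RESULT ON THE SAMPLE COVARIANCE

**Lemma A.1.** *Let $x_1,\dots,x_m$ be independent and sub-Gaussian as in (A2), with $m\ge2\log n$. Put $E=\frac1m\sum_j(x_jx_j^\top-\mathbb Ex_jx_j^\top)$ and $\psi=\psi(m)$. For a large absolute constant $C_0$, we can write $E=A+B+Z$ with symmetric matrices satisfying*
$$
\|A\|_{\max}\le C_0\sigma^2\psi,\qquad B=B^\circ,\qquad\|B\|_{1\to2}\le C_0\sigma^2\sqrt\psi,\qquad\mathbb E\|Z\|_F^2\le C\sigma^4\psi .
$$

*Proof.* Take $\sigma=1$, $\tau=C_0\psi$ and $\omega=C_0\sqrt\psi$. For unit vectors $u,v$, Bernstein's inequality (Vershynin, 2018, Section 2.8) gives

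$$
\mathbb P(|u^\top Ev|>y)\le2\exp(-cm\min\{y^2,y\}). \tag{A.1}
$$

In particular, $\mathbb EE_{ij}^4\le C/m^2$. Let $s=\min\{n,\lceil1/\psi\rceil\}$ and $x=n^2/m$. We claim that

$$
\log n\le s\log(en/s)\le4m\psi. \tag{A.2}
$$

The middle expression increases on $[1,n]$, so it lies between $\log n$ and $n$. If $x\le2$, then $m\psi=n\sqrt{\log(1+x)/x}\ge n/2$. If $x>2$, then $1<n\psi\le x$ and $1/\psi\le s\le2/\psi$. Hence $\log(en/s)\le2\log(1+x)=2m\psi^2$. This proves (A.2).

Take a $1/2$-net of the unit sphere on each support of size $s$. These nets have at most $(5en/s)^s$ points in total. By (A.1) and (A.2), for large $C_0$ the $s$ largest entries of a given row of $E$, in absolute value, have $\ell_2$ norm at most $\omega$ with probability at least $1-n^{-4}$. Call such a row good. If $s<n$, its other entries are at most $\omega/\sqrt s\le\tau$ in absolute value. Thus good rows of $W=\mathsf s_\tau(E)$ have norm at most $\omega$.

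Put $A=E-W$. Let $B_{ij}=W_{ij}$ if $i\ne j$ and both rows are good, and let $B_{ij}=0$ otherwise. Put $Z=W-B$. Then

$$
\|Z\|_F^2\le\sum_iE_{ii}^2\,1\{|E_{ii}|>\tau\}+2\sum_{i,j}E_{ij}^2\,1\{\text{row }i\text{ is not good}\}.
$$

By (A.1), $\mathbb P(|E_{ii}|>\tau)\le2(1+x)^{-2}$. The Cauchy–Schwarz inequality gives $\mathbb E\|Z\|_F^2\le Cn/(m+n^2)+C/m$. The first term is at most $C\psi$ because $\log(1+x)\ge x/(1+x)$. The second is at most $C\psi$ by (A.2). $\square$

### A.3 ANALYSIS OF THE PENALTY

The groups in $\Omega$ overlap, so this norm does not split over the perturbed and unperturbed nodes. The next lemma recovers what is needed by enlarging the perturbed set.

**Lemma A.2.** *Let $\Delta=L_k^*-L_l^*$ under (A1), and let $H$ be symmetric with $H\mathbf 1=0$. Let $A$ and $B=B^\circ$ be symmetric with $\|A\|_{\max}\le\tau$ and $\|B\|_{1\to2}\le\omega$. Then*
$$
|\langle A+B,H\rangle|+\operatorname{pen}(\Delta)-\operatorname{pen}(\Delta+H)\le16\tau rD+8\omega\sqrt r\,\|H\|_F .
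$$

*Proof.* Let $S$ be the perturbed set. We have $\|\Delta^\circ\|_1\le4rD$, and $H\mathbf 1=0$ gives $\|H\|_1\le2\|H^\circ\|_1$. Hence

$$
|\langle A,H\rangle|+2\tau\|\Delta^\circ\|_1-2\tau\|\Delta^\circ+H^\circ\|_1\le4\tau\|\Delta^\circ\|_1\le16\tau rD .
$$

Let $Y$ attain the maximum in (4.1) for $\Delta^\circ$. We may set $Y$ to zero outside the support of $\Delta^\circ$, and then $\|Y\|_F^2\le2r$. Let $S'$ consist of $S$ and all nodes whose row of $Y$ has norm above $1/2$. Then $|S'|\le9r$.

Let $B'$ be $B$ with the rows and columns in $S'$ set to zero. Both matrices $Y\pm B'/(2\omega)$ are feasible in (4.1), and $\langle B',\Delta^\circ\rangle=0$. Therefore

$$
2\omega\,\Omega(\Delta^\circ+H^\circ)\ge2\omega\,\Omega(\Delta^\circ)+2\omega\langle Y,H\rangle+|\langle B',H\rangle| .
$$

Since $\|B-B'\|_F^2\le18r\omega^2$, it follows that

$$
|\langle B,H\rangle|+2\omega\,\Omega(\Delta^\circ)-2\omega\,\Omega(\Delta^\circ+H^\circ)\le(2\sqrt2+\sqrt{18})\,\omega\sqrt r\,\|H\|_F .
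$$

Adding the two bounds proves the lemma. $\square$

### A.4 PROOF OF THEOREM 5.1

(a) The minimizer exists by compactness and is unique by strong convexity. Put $H_k=\widehat L_k-L_k^*$, $E_k=\widehat\Sigma_k-\Sigma_k$ and $\Delta_{kl}=L_k^*-L_l^*$. Let $\bar H$ and $\bar E$ be the averages over $k$. Then

$$
\frac1K\sum_k\langle E_k,H_k\rangle=\langle\bar E,\bar H\rangle+\frac1{K^2}\sum_{k,l}\langle E_k,H_k-H_l\rangle .
$$

Compare the objective at the minimizer and at the truth. Using (A3) and $H_k=\Pi H_k\Pi$, we obtain

$$
\frac\mu2\mathcal E^2\le b\,\mathcal E+|\langle\bar E,\bar H\rangle|+\frac1{K^2}\sum_{k,l}\Big[|\langle E_k,H_k-H_l\rangle|+\operatorname{pen}(\Delta_{kl})-\operatorname{pen}(\Delta_{kl}+H_k-H_l)\Big].
$$

Apply Lemma A.1 to $\bar E$ with $m=Kd$. Call the two levels $\bar\tau,\bar\omega$ and the remainder $\bar Z$. Since $\|\bar H\|_1\le4nD$ and $\|\bar H\|_F\le\mathcal E$,

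$$
|\langle\bar E,\bar H\rangle|\le4nD\bar\tau+(\bar\omega\sqrt n+\|\bar Z\|_F)\,\mathcal E. \tag{A.3}
$$

Next apply Lemma A.1 to each $E_k$ with $m=d$. By Lemma A.2, each bracket is at most $16\tau rD+(8\omega\sqrt r+\|Z_k\|_F)\|H_k-H_l\|_F$. Also $K^{-2}\sum_{k,l}\|H_k-H_l\|_F^2\le2\mathcal E^2$. Thus $\frac\mu2\mathcal E^2\le\alpha+(b+\beta)\mathcal E$, where

$$
\alpha=4nD\bar\tau+16rD\tau,\qquad
\beta=\bar\omega\sqrt n+\|\bar Z\|_F+8\omega\sqrt{2r}+\Big(\frac2K\sum_k\|Z_k\|_F^2\Big)^{1/2}.
$$

Both $\alpha/(D\sigma^2)$ and $\mathbb E\beta^2/\sigma^4$ are at most $C[n\psi(Kd)+r\psi(d)]$. Now (F4) gives (5.1). The claim $b=0$ follows from the gradient computed in Section 3.1.

(b) Taking $V=M/2$ in (4.1) shows $\Omega(M)\le\sqrt n\|M\|_F$. The same comparison therefore gives

$$
\frac\mu2\mathcal E^2\le(b+\sqrt n\,\gamma_3)\,\mathcal E+\frac12\sum_{k=1}^2|\langle E_k,H_k\rangle| .
$$

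Bound the last sum either as in (A.3) with $m=d$, or by Cauchy–Schwarz with $\mathbb E\|E_k\|_F^2\le C\sigma^4n^2/d$. Then apply (F4). $\square$

*Remark.* A high-probability version follows on replacing $\psi(m)$ by $\sqrt{\log(nK/\delta)/m}$ in both the tuning and the bounds, provided $d\ge\log(nK/\delta)$. By (A.1) and a union bound, one may take $B=Z=0$ throughout with probability $1-\delta$. On that event, (5.1) and the first alternative in (5.2) hold without the expectation.

### A.5 PROOF OF THEOREM 5.2

For regular $\varphi$, write $\varphi(z)=\sum_ma_m(1-z)^m$, where $|a_m|$ decays geometrically. The matrices $P_k=I-L_k^*$ are symmetric and stochastic, so $\|P_k\|_{1\to1}=1$. Put $\widetilde P_k=I-\widetilde L_k$, $\psi=\psi(d)$ and $\epsilon=\max_k\|\widetilde L_k-L_k^*\|_{1\to2}$.

**Lemma A.3.** *We have $\mathbb E\epsilon^2\le C\psi$ in case (a), and $\mathbb E\epsilon^2\le C\psi^{6/t}$ in case (b).*

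*Proof.* Drop the index $k$. We begin with the usual thresholding argument (Bickel & Levina, 2008). Soft thresholding is 1-Lipschitz, so Lemma A.1 gives

$$
|\mathsf s_\tau(\widehat\Sigma)_{ij}-\Sigma_{ij}|\le\min\{|\Sigma_{ij}|,2\tau\}+|B_{ij}+Z_{ij}| .
$$

The matrix $\Sigma$ is feasible in step 1 of the algorithm. Hence $G=\Sigma-\widetilde\Sigma$ satisfies

$$
\|G\|_{1\to2}\le2\Big(\sqrt{2\tau\|\Sigma\|_{1\to1}}+\omega+\|Z\|_F\Big). \tag{A.4}
$$

Since $\|\Sigma\|_{1\to1}\le\sum_m|a_m|$, we get $\mathbb E\|G\|_{1\to2}^2\le C\psi$.

Suppose that $1/g(x,y)=\sum_mq_m(x)p_m(y)$ on $\mathcal I^2$. Inverting (4.3) gives

$$
\widetilde L-L^*=\sum_mq_m(\widetilde L)\,G\,p_m(L^*). \tag{A.5}
$$

In case (a), $g$ has no zero on the compact set $[0,2]\times\mathbb D$. It therefore has none when $\mathbb D$ is enlarged to some radius $\varrho>1$. Take $p_m(y)=(1-y)^m$. Cauchy's estimate gives $\sup_x|q_m(x)|\le C\varrho^{-m}$. By (F1) and (A.5), $\|\widetilde L-L^*\|_{1\to2}\le C\|G\|_{1\to2}$.

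In case (b), put $\theta=6/t$. The function $1/g(x,\cdot)$ is holomorphic in the strip $|\operatorname{Im}z|<2\pi/t$. By concavity of $\operatorname{arsinh}$, we can choose $\varrho$ with

$$
\theta\operatorname{arsinh}1<\log\varrho<\operatorname{arsinh}(2\pi/t).
$$

The Bernstein ellipse of $[0,2]$ with parameter $\varrho$ has half-height $\sinh\log\varrho$, so it lies inside the strip. Take $p_m(y)=T_m(1-y)$, with $T_m$ the Chebyshev polynomials. A function that is holomorphic and bounded by $C$ on this ellipse has Chebyshev coefficients at most $2C\varrho^{-m}$. Thus $\sup_x|q_m(x)|\le C\varrho^{-m}$.

We have $\|G\|_2\le1$ and $\|T_m(P)\|_2\le1$. The three-term recurrence gives $\|T_m(P)\|_{1\to1}\le(1+\sqrt2)^m$. Hence

$$
\|G\,T_m(P)\|_{1\to2}\le\min\{1,(1+\sqrt2)^m\|G\|_{1\to2}\}\le(1+\sqrt2)^{m\theta}\|G\|_{1\to2}^\theta .
$$

Since $\log(1+\sqrt2)=\operatorname{arsinh}1$, summing (A.5) gives $\|\widetilde L-L^*\|_{1\to2}\le C\|G\|_{1\to2}^\theta$. Jensen's inequality finishes the proof. $\square$

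*Proof of (a) and (b).* Let $\mathcal T=\mathcal T_{L_1^*,L_2^*}$ and $H=\widehat\Delta-\Delta^*$. By (4.3), the smooth part of the objective in step 3 has gradient $(\widetilde{\mathcal T}-\mathcal T)\Delta^*+E_1-E_2$ at $\Delta^*$. Strong convexity and two applications of Lemma A.2 give

$$
\frac\mu2\|H\|_F^2\le32\tau r+\Big(16\omega\sqrt r+\|Z_1\|_F+\|Z_2\|_F+\|(\widetilde{\mathcal T}-\mathcal T)\Delta^*\|_F\Big)\|H\|_F. \tag{A.6}
$$

It remains to bound the last norm in the parentheses. Each column of $\Delta^*$ has $\ell_1$ norm at most $4$, and $\|\Delta^*\|_1\le8r$. So for every matrix $M$,

$$
\|M\Delta^*\|_F^2\le\|M\|_{1\to2}^2\sum_j\|\Delta^*e_j\|_1^2\le32r\|M\|_{1\to2}^2. \tag{A.7}
$$

Expanding $g$ gives $\mathcal TM=\sum_{u,v\ge0}a_{u+v+1}P_1^uMP_2^v$, and likewise for $\widetilde{\mathcal T}$. We use the identities

$$
\widetilde P_1^u\Delta^*\widetilde P_2^v-P_1^u\Delta^*P_2^v=(\widetilde P_1^u-P_1^u)\Delta^*\widetilde P_2^v+P_1^u\Delta^*(\widetilde P_2^v-P_2^v),
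$$

$$
\widetilde P_k^u-P_k^u=\sum_{i+j=u-1}\widetilde P_k^j(\widetilde P_k-P_k)P_k^i .
$$

Let $\beta$ bound the spectral norms of $P_k$ and $\widetilde P_k$, and let $\pi_i=\max_k\|P_k^i\|_{1\to1}$. Apply (F1) and (A.7) to the first term of the first identity and to the transpose of its second term. This gives

$$
\|(\widetilde{\mathcal T}-\mathcal T)\Delta^*\|_F\le2\sqrt{32r}\;\epsilon\sum_{i,j,v\ge0}|a_{i+j+v+2}|\,\pi_i\,\beta^{j+v}. \tag{A.8}
$$

Here we may take $\beta=\pi_i=1$, so the sum is a finite constant. By (A.6) and (F4), $\mathbb E\|H\|_F^2\le Cr(\psi+\mathbb E\epsilon^2)$. Lemma A.3 completes the proof.

*Proof of (c).* Rescale so that the degrees are at most $1/2$, and let $\lambda_0$ denote the rescaled gap. Add $\mathbf 1\mathbf 1^\top/n$ to $L_k^*$, $\Sigma_k$ and $\widehat\Sigma_k$. This changes neither $\Delta^*$ nor $E_k$. Run Algorithm 1 with $\varphi(z)=z^{-p}$ and $\mathcal I=[\lambda_0,1]$.

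Now $0\le a_m\le m+1$ and $\beta=1-\lambda_0$. Each positive power of $P_k$ is a difference of two stochastic matrices, so $\pi_i\le\min\{2,\sqrt n\beta^i\}$. Hence

$$
\Xi:=\sum_i(i+1)\pi_i\le C\log^2n .
$$

Since $\|\Sigma_k\|_{1\to1}\le\Xi$, (A.4) gives $\mathbb E\|G\|_{1\to2}^2\le C\Xi\psi$. The function $1/g(x,z)$ equals $xz$ or $x^2z^2/(x+z)$. For $x\in\mathcal I$ it is holomorphic in $|z-1|<1+\lambda_0$. As $\pi_i\le2$, the argument for case (a) gives $\mathbb E\epsilon^2\le C\Xi\psi$. The sum in (A.8) is at most $C\Xi$. Therefore $\mathbb E\|H\|_F^2\le Cr\Xi^3\psi$. $\square$

### A.6 PROOF OF THEOREM 5.3

Put $\nu=\lfloor n/2\rfloor$. For $1\le\rho\le\nu$ and $m\ge d$, we construct a random Laplacian whose random edges all meet a fixed set of $\rho$ nodes. We then show that its Bayes risk from $m$ signals is at least $c\rho\psi$, where $\psi=\psi(m)$.

**The prior.** Let $q_0=2^{16}$, $s=\min\{\lceil1/\psi\rceil,\lfloor\nu/q_0\rfloor\}$ and $q=\lfloor\nu/s\rfloor\ge q_0$. Then

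$$
m\psi/s\le C\log q. \tag{A.9}
$$

If $s=\lfloor\nu/q_0\rfloor$, this follows from $m\psi\le n\le6q_0s$. Otherwise $m\psi/s\le\log(1+x)$ with $x=n^2/m$, and either $x\le2$ or $\sqrt x\le n\psi\le12q$.

Let $h=\min\{\rho,q\}$. Choose $\lfloor\rho/h\rfloor$ left groups of $h$ nodes and $s$ right groups of $q$ nodes, all disjoint. Join each left group to each right group by an independent uniformly random injection. The resulting edge set $\theta$ has a fixed size $N\ge\rho s/2$. Left degrees equal $s$, and right degrees are at most $\max\{1,\nu/q\}\le2s$.

Give each edge the weight $a=\sqrt{c_1\psi/s}$, with $c_1\le1/32$. Let $L_\theta$ be the Laplacian of this graph plus $\Pi/2$. Since $2sa\le1/2$, we have $L_\theta\in\mathbb L_1$ and $\lambda_2(L_\theta)\ge1/2$.

**Information.** Each right degree is a sum of independent Bernoulli variables, so its variance is at most its mean. Hence $\mathbb E\|L_\theta-\mathbb EL_\theta\|_F^2\le3a^2N$. The component of a signal along $\mathbf 1$ carries no information. On $\mathbf 1^\perp$, compare with $\mathcal N(0,\varphi(\mathbb EL_\theta))$ and use (F2), (F3) and (A.9). For small $c_1$,

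$$
I(\theta;X)\le Cma^2N\le\tfrac1{16}N\log q .
$$

**Small balls.** If $L_\theta$ and $L_{\theta'}$ are both within squared distance $a^2N/2$ of one matrix, then $2a^2|\theta\triangle\theta'|\le2a^2N$. So they share at least $N/2$ edges.

Any $j$ prescribed edges all lie in $\theta$ with probability at most $(e/q)^j$, because $q(q-1)\cdots(q-i+1)\ge(q/e)^i$ for $i\le q$. A fixed guess therefore succeeds with probability at most $2^N(e/q)^{N/2}\le q^{-N/4}$. By (F5), every estimator fails with probability at least $1/2$. Its Bayes risk is at least $a^2N/4\ge c_1\rho\psi/8$.

**Conclusion.** First let all views equal $L_\theta$, with $\rho=\nu$ and $m=Kd$. This gives $\mathcal R_L\ge cn\psi(Kd)$. Next draw the views independently on the same left nodes, with $\rho=\min\{r,\nu\}$ and $m=d$. This gives $\mathcal R_L\ge cr\psi(d)$. Finally, fixing $L_2^*=\Pi/2$ and drawing $L_1^*$ from the latter prior gives the bound on $\mathcal R_\Delta$. $\square$

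### A.7 PROOF OF THEOREM 5.4

We first construct two small matrices that differ in their top-left entry, although their exponentials nearly agree in that corner. The construction uses a truncation of the canonical commutation relation. Write $[X,Y]=XY-YX$.

**Lemma A.4.** *Let $t\ge510$, $\eta=56\pi/t$ and $\ell\ge3$. There are positive semidefinite matrices $M_0,M_1,M_+$, indexed by $\{0,\dots,\ell\}$, such that for all $a,c$:*

1. *$|(M_j)_{ac}|\le(M_+)_{ac}$ for $j=0,1$, and $\sum_c2^{|a-c|}(M_+)_{ac}\le1$;*
2. *$|(e^{tM_1}-e^{tM_0})_{ac}|\le C_t\,\ell\,2^{a+c-2\ell}$;*
3. *$(M_1-M_0)_{00}\ge c_te^{-4\eta\ell}$.*

*Proof.* Let $\|X\|_w$ be the largest row or column sum of the matrix $(2^{|a-c|}|X_{ac}|)$. Let $\|X\|_*=\max_{a,c}2^{2\ell-a-c}|X_{ac}|$. The first norm is submultiplicative and dominates the spectral norm. Moreover, $\|UXV\|_*\le\|U\|_w\|X\|_*\|V\|_w$.

Define $Fe_a=\sqrt{a/\ell}\,e_{a-1}$, $J=F+F^\top$ and $Q=\frac\ell2(F-F^\top)$. Direct computation gives

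$$
[Q,J]=I-\Gamma,\qquad\Gamma=(\ell+1)e_\ell e_\ell^\top,\qquad\|J\|_2\le2,\quad\|J\|_w\le4,\quad\|Q\|_w\le2\ell .
$$

Put $\gamma=1/28$, so that $t\gamma\eta=2\pi$. Put $\Lambda=e^{2\eta\ell}\le2^\ell$ and $\delta=\eta/(64\Lambda^2)$. The matrix $G=\sin(\eta Q)$ is real and antisymmetric, with $\|G\|_w\le\Lambda$. Define, with entrywise absolute values,

$$
M_0=\gamma(2I+J),\qquad M_1=e^{\delta G}M_0e^{-\delta G},\qquad M_+=|M_0|+|M_1|+14\gamma I .
$$

We have $\|M_0\|_w\le6\gamma$. Since $\delta\Lambda\le1/8$, also $\|M_1\|_w\le8\gamma$. The matrix $e^{\delta G}$ is orthogonal. So all three matrices are positive semidefinite, and item 1 holds.

Let $U=e^{i\eta Q}$, whose entrywise imaginary part is $G$. Duhamel's formula gives

$$
[U,J]=i\eta U-Y,\qquad Y=i\int_0^\eta e^{isQ}\,\Gamma\,e^{i(\eta-s)Q}ds,\qquad\|Y\|_*\le\eta(\ell+1)\Lambda. \tag{A.10}
$$

Differentiate $e^{(t\gamma-s)(J+i\eta I)}Ue^{sJ}$ in $s$ and integrate over $[0,t\gamma]$. Since $e^{it\gamma\eta}=1$, the result is

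$$
[U,e^{t\gamma J}]=-\int_0^{t\gamma}e^{(t\gamma-s)(J+i\eta I)}\,Y\,e^{sJ}ds .
$$

Taking imaginary parts gives $\|[G,e^{tM_0}]\|_*\le C_t\ell\Lambda$. Item 2 now follows from $\delta\Lambda\le1/8$ and

$$
e^{tM_1}-e^{tM_0}=\int_0^\delta e^{sG}[G,e^{tM_0}]e^{-sG}ds .
$$

Finally, (A.10) gives $[G,J]=\eta\cos(\eta Q)-\operatorname{Im}Y$. Because $Q$ is antisymmetric, $\cos(\eta Q)\succeq I$. Also $|Y_{00}|\le\eta(\ell+1)2^{-\ell}\le\eta/2$. Hence $[G,J]_{00}\ge\eta/2$. Taylor's formula yields

$$
(M_1-M_0)_{00}\ge\gamma\delta\eta/2-16\gamma\delta^2\Lambda^2=\gamma\delta\eta/4,
$$

which is item 3. $\square$

*Proof of the theorem.* We first treat $r=2$ on $n'=d^9$ nodes. All limits are as $d\to\infty$ with $t$ fixed.

**The graphs.** Let $\ell=\lceil2\log_2d\rceil$. Choose disjoint levels $a=0,\dots,\ell$ with $N_a=2\cdot4^a$ nodes each. Their total size is $N\le11d^4$. Give half of each level the sign $+$ and half the sign $-$; this is the double cover of a signed graph (Gremban, 1996). Let $u_a$ and $v_a$ be the normalized indicator and the normalized signed indicator of level $a$. These vectors are orthonormal. For $j=0,1$, put

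$$
P_j^0=\sum_{a,c}\big[(M_+)_{ac}u_au_c^\top+(M_j)_{ac}v_av_c^\top\big].
$$

By item 1, $P_j^0$ has nonnegative entries. Its row sums on level $a$ equal $\sum_c2^{c-a}(M_+)_{ac}\le1$ and do not depend on $j$. Put $w=\mathbf 1-P_j^0\mathbf 1$ and

$$
P_j=P_j^0+\frac{ww^\top}{\mathbf 1^\top w}.
$$

This matrix is symmetric and stochastic, so $I-P_j\in\mathbb L_1$.

Fix the locations of the levels $a\le\ell/2$, which we call visible. Fix also one node $o$ outside all levels. Place the nodes of the other, hidden, levels by a uniformly random injection into the pool of remaining nodes.

Let level $0$ be $\{p,p'\}$. Under hypothesis $j$, put $L_1^*=I-P_j$, and obtain $L_2^*$ by exchanging $o$ and $p$. Only these two nodes are perturbed. The entry $\Delta^*_{pp'}=(P_j)_{op'}-(P_j)_{pp'}$ does not depend on the placement. By item 3, its two values differ by

$$
\tfrac12(M_1-M_0)_{00}\ge c_te^{-4\eta\ell}\ge c_td^{-2050/t}. \tag{A.11}
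$$

After undoing the exchange and rescaling, the data are $2d$ draws from $\mathcal N(0,e^{tP_j})$. We show that the two mixtures over placements have total variation distance $o(1)$.

**Removing the rank-one term.** Let $\Pi_0$ be the projection onto the indicator vector of the nodes outside all levels. Both $ww^\top/(\mathbf 1^\top w)$ and $\mathbf 1\mathbf 1^\top/n'$ are within Frobenius distance $C\sqrt{N/n'}$ of $\Pi_0$. Also $P_j^0\Pi_0=0$. By (F2),

$$
\big\|e^{tP_j}-e^{tP_j^0}-(e^t-1)\mathbf 1\mathbf 1^\top/n'\big\|_F\le C_t\sqrt{N/n'} .
$$

Since $dN/n'\to0$, (F3) and Pinsker's inequality show that this change of covariance costs $o(1)$ in total variation. The last summand is the covariance of independent noise whose law depends on neither $j$ nor the placement. Removing that noise can only increase the distance. It therefore suffices to treat signals with covariance $e^{tP_j^0}$. These have the form

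$$
x=\xi+\sum_a(y_au_a+y_a'v_a),
$$

with independent $\xi\sim\mathcal N(0,I)$, $y\sim\mathcal N(0,e^{tM_+}-I)$ and $y'\sim\mathcal N(0,e^{tM_j}-I)$.

**The hidden levels.** We use the second moment method (Ingster & Suslina, 2003). Condition on the $2d$ copies of $(y,y')$. Hidden levels have $N_a\ge2d^2$. So each hidden node has a mean vector in $\mathbb R^{2d}$ whose squared norm is at most

$$
d^{-2}\sum_{\text{signals}}(\|y\|_2^2+\|y'\|_2^2).
$$

This quantity has expectation at most $C_t\ell/d$, so it is at most $1$ with probability $1-o(1)$.

On that event, compare the law of the pool, averaged over placements, with pure noise. Let $\mathbf m,\mathbf m'$ be the mean matrices under two independent placements, and let $O$ be the number of nodes used by both. Then

$$
1+\chi^2=\mathbb E\,e^{\langle\mathbf m,\mathbf m'\rangle}\le\mathbb E\,e^{O}\le\Big(1+\frac{2(e-1)N}{n'}\Big)^N=1+o(1).
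$$

For the last inequality, write $e^O$ as the sum of $(e-1)^{|T|}$ over subsets $T$ of the overlap. A fixed set $T$ is covered by a placement with probability at most $(2N/n')^{|T|}$. Hence the pool can be replaced by independent noise at a cost of $o(1)$ in total variation.

**The visible levels.** Only the visible nodes now depend on $j$. Their covariance is at least $I$. By item 2, it changes between the hypotheses by at most $C_t\ell^22^{-\ell}\le C_t\ell^2d^{-2}$ in Frobenius norm. By (F3), the divergence for $2d$ signals tends to zero.

The two mixtures are thus at distance $o(1)$. Give $j$ the uniform prior. By (A.11) and the two-point bound, the Bayes risk for $\Delta^*_{pp'}$ is at least $c_td^{-4100/t}$.

For general $r$, take $\lfloor r/2\rfloor$ independent copies of this prior on disjoint node sets, and leave the other nodes isolated. Signals on different components are independent, so the Bayes risks add. $\square$
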